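\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\Niso}{N_{\mathrm{iso}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond Ensemble States: Smaller Exact Models for Pedigree Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multipoint likelihood of a pedigree with $n$ meioses comes from a hidden
Markov model (HMM) with $2^n$ states. The usual reductions merge states into
ensembles, and the coarsest such merging has been called optimal. We show that
the same likelihood can be computed exactly in a much smaller space if signed
weights are allowed.

For every connected pedigree we determine both the least number of ensembles and
the least dimension of a signed linear model, up to factors $J^{O(J)}$. Here $J$
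counts the meioses that remain when untyped single-child lines of descent and
untyped single-child founders are set aside. For a fixed number $k$ of relatives
at the tips of a binary tree with lines of length $\ell$, the two optima are
$\Theta(\ell^{2k-3})$ and $\Theta(\ell^{k-1})$. For certain pairs of relatives
with a fixed number $r$ of common ancestors, they are $\Theta(\ell^{3r-3})$ and
$\Theta(\ell^{r})$. We give an algorithm that attains the smaller bound. On a
pruned pedigree with $k$ typed individuals, $\lambda$ loops and $m$ markers, it
uses $mn\,2^{O(\beta)}(1+n/\beta)^{\beta}$ arithmetic operations, where
$\beta=k+\lambda-1\ge1$.

Finally, for every $\varepsilon>0$ we construct highly inbred pedigrees with two
typed individuals that need $2^{n^{1-\varepsilon}}$ ensembles but have an exact
signed model of dimension at most $2^{n^{\varepsilon}}$.
\end{abstract}

\section{Introduction}

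\paragraph{Motivation}
Linkage studies and relationship tests often concern a few genotyped people who
are connected through many ungenotyped ancestors. The Lander--Green
HMM~\cite{LG} gives their exact likelihood in time linear in the number of
markers, but each meiosis doubles its state space. How small can the space of an
exact calculation be?

\paragraph{The Problem Summary}
This question has been studied as a search for the coarsest partition of the
hidden states that respects the transitions and the emissions. A forward or
backward calculation does not need a partition, however. It needs only a vector
that can be updated linearly from one marker to the next. We ask for the least
possible length of that vector, and compare it with the size of the best
partition.

\paragraph{Literature Review}
Donnelly~\cite{Donnelly} used symmetries of the hypercube to merge states for
particular relationships. Browning and Browning~\cite{BB} searched for the
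largest usable group of isometries. Geiger, Meek and Wexler~\cite{GMW} replaced
the bits along an untyped single-child lineage by one counter, so that each such
lineage contributes a factor of about its length. Kirkpatrick and
Kirkpatrick~\cite{KK} posed the Maximum Ensemble Problem, which optimizes over
all partitions and so subsumes these reductions, and treated it by partition
refinement. They also assert that the best partition always comes from
isometries. The general statement behind that assertion is false
(Section~\ref{sec:markov}), and we do not use it.

For abstract HMMs it is classical that the least dimension of a signed
representation is the rank of a Hankel matrix~\cite{CP,IAK}. Grigoletto and
Ticozzi~\cite{GT} study how to enlarge such representations to recover
positivity. Applied to a pedigree, these general methods start from
$2^n$-dimensional vectors, and they do not say how large the answer will be. We
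know of no earlier estimate of this rank in terms of the shape of a pedigree.

\paragraph{Our Contribution}
We store the backward vector as a \emph{sum} of tables, each merged according to
a different partition. None of these partitions needs to respect the emissions.
An observation moves weight from one table to another.

Theorem~\ref{thm:main} shows that this is optimal among all linear models, up to
a factor that is independent of the lengths of the single-child lineages. It
also determines the optimal number of ensembles to the same accuracy, and shows
that isometries attain that number up to such a factor. Roughly, ensembles pay
for every lineage, whereas the new calculation pays at most once for every
independent cycle (Theorem~\ref{thm:cycles}). For distant relatives this can take
nearly the square root of the state space when there are no loops, and nearly
the cube root when there are. Theorem~\ref{thm:gap} shows that over all
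pedigrees the two optima are not polynomially related.

\section{Problem Description}

A pedigree is a directed acyclic graph in which each individual is either a
founder or has a father and a mother. We assume throughout that it is connected,
since components can be treated separately. Its $n$ edges are the meioses, and
$k\ge1$ of its individuals are \emph{typed}.

Every individual has two allele \emph{slots}. We identify the slots of a
non-founder with the two meioses that fill them. A state $x\in\Hn=\{0,1\}^n$
tells each meiosis which slot of the parent it copies. Following these choices
upward from a slot gives its \emph{lineage}. Two slots are identical by descent
(IBD) if their lineages meet.

We use the model of~\cite{KK}. The state at the first marker is uniform. Between
markers each bit flips independently with probability $\theta\in(0,1/2)$, and
$T_\theta$ denotes the resulting operator on functions on $\Hn$. At each marker
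the founder slots receive independent alleles. An observation $o$ lists the
allele frequencies and the unordered genotypes of the typed individuals. Its
probability $E_o(x)$ depends only on which pairs of typed slots are IBD. Letting
functions act by multiplication, and using the uniform inner product, the
likelihood is
\begin{equation}\label{eq:lik}
\big\langle \one,\;E_{o_1}T_{\theta_1}E_{o_2}\cdots
T_{\theta_{m-1}}E_{o_m}\one\big\rangle .
\end{equation}

Let $c(x)$ be the number of IBD pairs among the $2k$ typed slots. At a biallelic
marker with frequency $p\in(0,1)$, the number of typed slots carrying the first
allele has conditional mean $2kp$ and conditional variance
$p(1-p)(2k+2c(x))$. Hence \emph{$c$ is a linear combination of the functions
$E_o$}. Our lower bounds use the emissions only through $c$, so they hold even
if all markers are biallelic.

\subsection{Markov and Emission Properties}\label{sec:markov}

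A partition of $\Hn$ into \emph{ensembles} has the emission property if every
$E_o$ is constant on each ensemble. It has the Markov property if, for every
ensemble $\omega$, the polynomial $\sum_{x'\in\omega}s^{|x\oplus x'|}$ depends
only on the ensemble of $x$. Let $N$ be the least number of ensembles in a
partition with both properties. Let $\Niso$ be the least number of orbits of a
group of isometries of $\Hn$ that preserves every $E_o$. Such orbits have both
properties~\cite{BB}, so $N\le\Niso$.

Fix a partition attaining $N$, and call a function \emph{invariant} if it is
constant on the ensembles. Then $c$ is invariant, and the Markov property gives
the following rule.
\begin{equation}\label{eq:inv}
\text{If $\iota$ is invariant, so is the multiset }
\big\{(|x\oplus x'|,\iota(x')):x'\in\Hn\big\},\text{ as a function of }x.
\end{equation}

Theorem~1 of~\cite{KK} states that every partition with the Markov property
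consists of the orbits of an isometry group. Here is a counterexample, of a kind
familiar in the theory of perfect colorings (see~\cite{Potapov} for background).
Partition $\mathcal H_4$ into antipodal pairs, and merge $\{0000,1111\}$ with
$\{0011,1100\}$. Every vertex has one neighbor in each antipodal pair of the
opposite parity. The Markov property follows, since the distance matrices of the
cube are polynomials in its adjacency matrix. An isometry that sends $0000$ to
$0011$ and preserves each odd pair must be $x\mapsto x_2x_1x_4x_3\oplus0011$.
But this sends $0101$ to $1001$, which is in another ensemble. The example is not
claimed to come from a pedigree. It explains why we bound $N$ directly instead
of counting orbits.

\subsection{Linear Models}

A \emph{linear model} of dimension $D$ consists of vectors $u,v\in\mathbb R^D$
and real $D\times D$ matrices $\hat E_o,\hat T_\theta$ such that
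$u^{\top}\hat E_{o_1}\hat T_{\theta_1}\cdots\hat E_{o_m}v$
equals~\eqref{eq:lik} for all $m$, all observations and all recombination
fractions. Let $d$ be the least possible dimension. Every HMM that gives the
correct likelihoods is a linear model, whatever its states mean. It therefore
has at least $d$ states. In particular $d\le N$.

The next lemma is the classical rank argument~\cite{CP,IAK} for a reversible
chain.

\begin{lem}\label{lem:rank}
Let $V$ be the smallest space of functions on $\Hn$ that contains $\one$ and is
closed under all $T_\theta$ and $E_o$. Then $d=\dim V$.
\end{lem}
\begin{proof}
Restricting the operators to $V$ gives a linear model. Conversely, for a word
$w=(o_1,\theta_1,\dots,o_m)$ put $h_w=E_{o_1}T_{\theta_1}\cdots E_{o_m}\one$.
These functions span $V$, because the $E_o$ of one marker sum to $\one$. Fix
$\theta$. All the operators are self-adjoint, so
$\langle h_{w'},T_\theta h_w\rangle$ is the likelihood of the word formed by
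$w'$ reversed, then $\theta$, then $w$. The eigenvalues $(1-2\theta)^j$ of
$T_\theta$ are positive, so this matrix has rank $\dim V$. A linear model factors
it through $\mathbb R^D$.
\end{proof}

\subsection{Lines and Routes}

An \emph{outsider} is an untyped founder with exactly one child. There are three
kinds of meioses.
\begin{itemize}
\item A meiosis out of an outsider is \emph{idle}.
\item A \emph{link} is the meiosis out of an untyped individual who has exactly
one child and exactly one outsider parent. It is \emph{closed} if it copies the
slot filled by the outsider, and \emph{open} otherwise.
\item All others are \emph{junction} meioses. Their number is $J$.
\end{itemize}
A \emph{line} is a maximal directed path of links. The individual at the top of
a line receives a junction meiosis, so there are at most $J$ lines.

A \emph{route} consists of two upward paths of slots that start at distinct typed
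slots, end at a common slot, and are otherwise disjoint. One path may have length
zero. We identify a route with the subcube $W$ of states whose lineages follow
both paths. It fixes the bit of every slot on the paths except the common end.
Two typed slots are IBD exactly when $x$ lies in a route between them, and that
route is unique. Thus
\begin{equation}\label{eq:routes}
c=\sum_W\one_W,\qquad\text{and every $E_o$ is a polynomial in the indicators }
\one_W.
\end{equation}

\begin{lem}\label{lem:lines}
A route fixes no idle bit. In each line it either fixes every link to be open or
fixes none.
\end{lem}
\begin{proof}
Call a slot private if it belongs to an untyped individual with one child. A
private slot can be entered only from the meiosis to that child, so it is neither
a start nor the end of a route. An outsider's slots are private and have no
continuation, so no idle bit is fixed. A fixed link leads to a private slot,
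whose bit must then be fixed too. That slot is not idle, so the link is open, and
the route continues up the line. A fixed link that is not the lowest in its line
is itself a private slot, so the route reached it from the link below.
\end{proof}

Ignore the lines that no route uses. Group the others into \emph{bundles}, two
lines being in the same bundle when exactly the same routes use them. Let the
bundles be $B_1,\dots,B_e$, with $\ell_1,\dots,\ell_e$ links. Note that $e\le J$.

A sequence $(W_1,i_1),\dots,(W_b,i_b)$ is \emph{fresh} if each $W_t$ uses
$B_{i_t}$ and none of $W_1,\dots,W_{t-1}$ does. The empty sequence is allowed.
Define
\[
K=\prod_{i=1}^{e}(1+\ell_i),\qquad
\Phi=\max_{\text{fresh sequences}}\ \prod_{t=1}^{b}(1+\ell_{i_t}).
\]

\subsection{The State-Space Reduction Problem}

The best partition is governed by $K$, and the best linear model by $\Phi$.

\begin{thm}\label{thm:main}
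For every connected pedigree with $J\ge1$,
\[
(4J)^{-2J}K\le N\le\Niso\le2^JK
\qquad\text{and}\qquad
(4J)^{-J}\Phi\le d\le(8J)^J\Phi .
\]
The likelihood of $m$ markers can be computed in $O(mn(16J)^J\Phi)$ arithmetic
operations.
\end{thm}

The \emph{marriage graph} has a vertex for each individual and each mating, with
each mating joined to its two parents and to its children. Its cycle rank
$\lambda$ is the number of \emph{loops}. A pedigree is \emph{pruned} if every
untyped individual has a child and nobody has two outsider parents. Deleting a
childless untyped individual, or such a pair of outsiders, does not change the
likelihood.

\begin{thm}\label{thm:cycles}
Suppose that a connected pedigree has $L$ links and that
$\beta=k+\lambda-1\ge1$. Then $d\le10^J(1+L/\beta)^\beta$. If the pedigree is
pruned, then $J=O(\beta)$, and the likelihood can be computed in
$mn\,2^{O(\beta)}(1+n/\beta)^\beta$ arithmetic operations.
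\end{thm}

\begin{thm}\label{thm:gap}
For every $\varepsilon>0$ there are inbred pedigrees with two typed individuals
and arbitrarily large $n$ for which $N\ge2^{n^{1-\varepsilon}}$ and
$d\le2^{n^\varepsilon}$.
\end{thm}

\subsection{Examples}\label{sec:examples}

To \emph{stretch} a meiosis by $\ell\ge1$, insert $\ell$ successive untyped
individuals between parent and child, each with a new outsider as second parent.

\subsubsection{Descendants of One Founder}

Take a rooted binary tree of descent with $k\ge2$ leaves, in which only the
leaves are typed and all second parents are outsiders. Stretch its $2k-2$ edges
by $\ell$. Then $J=2k-2$ and $\beta=k-1$. The two lines at the root form one
bundle, so there are $2k-3$ bundles. The routes from one leaf to each of the
others give a fresh sequence of length $k-1$. For fixed $k$,
Theorems~\ref{thm:main} and~\ref{thm:cycles} give
\[
N=\Theta(\ell^{2k-3}),\qquad d=\Theta(\ell^{k-1}).
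\]

\subsubsection{Two Relatives with Several Common Ancestors}

Give each of two typed individuals one outsider parent, and make the other parent
the root of a binary tree of ancestors with leaves $1,\dots,r$, where $r\ge2$.
For each $j$, let the two leaves labeled $j$ be half-siblings through a founder,
their other parents being outsiders. Stretch every non-idle meiosis by $\ell$.
Nobody in this pedigree is inbred.

The bundles correspond to the distinct leaf sets of subtrees. Choose one tree to
have the nested leaf sets $\{1,\dots,j\}$ and the other to have
$\{j,\dots,r\}$. Counting singletons, the full set and the rest gives
$r+1+2(r-2)=3r-3$ bundles. The routes use only $r$ different sets of links, and
each of these contains a bundle of its own. For fixed $r$,
\[
N=\Theta(\ell^{3r-3}),\qquad d=\Theta(\ell^{r}).
\]

\section{Sum-of-Tables Algorithm}\label{sec:alg}

Call a set of links \emph{admissible} if it is the union of the link sets of zero
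or more routes. Let $\delta_S$ indicate that all links in $S$ are open, and let
$y$ denote the junction bits. By~\eqref{eq:routes} and Lemma~\ref{lem:lines},
\begin{equation}\label{eq:expand}
E_o=\sum_{S\text{ admissible}}g_S(y)\,\delta_S
\end{equation}
for some real functions $g_S$. These can be negative.

A \emph{pattern} $\pi$ is a collection of disjoint \emph{blocks}, each a nonempty
union of lines. Let $V_\pi$ be the space of functions that depend only on $y$ and
on the number of closed links in each block. Such a function is a table with
$2^J\prod_{Q\in\pi}(1+|Q|)$ entries. Each count is a Markov chain independent of
the others, so $T_\theta V_\pi\subseteq V_\pi$.

A \emph{closed family} is a nonempty finite list $\cP$ of patterns with a rule
that assigns a member $\pi*S$ to each member $\pi$ and each admissible $S$. We
require that $S$, and $Q\setminus S$ for every $Q\in\pi$, be unions of blocks of
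$\pi*S$. Wherever $\delta_S=1$, the sets $Q$ and $Q\setminus S$ have the same
number of closed links. Therefore
\begin{equation}\label{eq:move}
g_S\,\delta_S\,V_\pi\subseteq V_{\pi*S}.
\end{equation}

\begin{algorithm}[ht]
\caption{Sum-of-Tables, for a closed family $\cP$}\label{alg:sum}
\begin{algorithmic}
\STATE set one table $h_\pi$ to $\one$ and all others to $0$
\FOR{$t=m$ down to $1$}
\STATE expand $E_{o_t}$ as in~\eqref{eq:expand}
\STATE simultaneously for all $\pi'\in\cP$, set
 $h_{\pi'}\gets\sum_{(\pi,S):\,\pi*S=\pi'}g_S\,\delta_S\,h_\pi$
\STATE if $t>1$, set $h_\pi\gets T_{\theta_{t-1}}h_\pi$ for all $\pi\in\cP$
\ENDFOR
\STATE return $\sum_\pi\langle\one,h_\pi\rangle$
\end{algorithmic}
\end{algorithm}

For instance, the second example with $r=2$ has a shared bundle $B_0$ and two
others, $B_1$ and $B_2$. The patterns $\{B_0\cup B_1,B_2\}$ and
$\{B_0\cup B_2,B_1\}$ form a closed family. If each bundle has ten links, the two
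tables have $2\cdot21\cdot11=462$ entries for each $y$. One counter per bundle
would need $11^3=1331$.

\begin{lem}\label{lem:alg}
Let $\cP$ be a closed family whose tables have at most $M$ entries each. Then
$d\le|\cP|M$. If the rule can be evaluated in time polynomial in $J$,
Algorithm~\ref{alg:sum} computes the likelihood in $O(mn2^J|\cP|M)$ operations.
\end{lem}
\begin{proof}
By~\eqref{eq:expand} and~\eqref{eq:move}, the space $\sum_\pi V_\pi$ contains
$\one$ and is closed under all $E_o$ and $T_\theta$. Lemma~\ref{lem:rank} bounds
$d$. The sum $\sum_\pi h_\pi$ undergoes exactly the operations
in~\eqref{eq:lik}, so the output is correct.

To find the $g_S$, evaluate $E_o$ for each $y$ and each choice of which lines are
entirely open, and apply M\"obius inversion. One evaluation takes $O(n)$
operations. Indeed, in the graph whose vertices are the founder slots reached by
typed lineages and whose edges are the typed individuals, each component has at
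most two consistent allele assignments~\cite{SL}. The total is $O(n4^J)$, and
$M\ge2^J$.

There are at most $2^J|\cP|$ pairs $(\pi,S)$, each costing $O(JM)$. We apply
$T_\theta$ one axis at a time, as in~\cite{IE}, at a cost of $O(n)$ per entry.
Row $a$ of the transition matrix of a block $Q$ lists the coefficients of
$(1-\theta+\theta z)^{|Q|-a}(\theta+(1-\theta)z)^a$. Successive rows differ by
linear factors, so this matrix costs $O(|Q|^2)$ to build, which is within the
same bound.
\end{proof}

\begin{lem}\label{lem:upper}
There is a closed family with $|\cP|\le(2J)^J$ and $M\le4^J\Phi$.
\end{lem}
\begin{proof}
For each sequence $S_1,S_2,\dots$ of admissible sets, take the pattern whose
blocks are the nonempty sets $Q_t=S_t\setminus(S_1\cup\dots\cup S_{t-1})$.
Placing $S$ at the front of the sequence gives the pattern with blocks $S$ and
$Q_t\setminus S$, omitting empty sets. This defines $\pi*S$. Blocks are unions of
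bundles, so there are at most $(e+1)^e\le(2J)^J$ patterns.

In each nonempty $Q_t$ choose a largest bundle $B_{i_t}$. Choose a route $W_t$
that uses it and has all its links in $S_t$. This is a fresh sequence. If $Q_t$
contains $j_t$ bundles, then $1+|Q_t|\le2^{j_t}(1+\ell_{i_t})$. The table
therefore has at most $2^J2^e\Phi$ entries.
\end{proof}

Lemmas~\ref{lem:alg} and~\ref{lem:upper} prove the upper bound on $d$ and the
running time in Theorem~\ref{thm:main}.

\section{Optimality}

\subsection{All Linear Models}

The data do not reveal which route caused a sharing event, so we must work with
sums over all routes. We remove most terms of such a sum with a polynomial that
vanishes on them. Positivity prevents the others from cancelling.

\begin{lem}\label{lem:lower}
If $(W_1,1),\dots,(W_b,b)$ is fresh and $\ell_i\ge2b-1$ for $i\le b$, then
$d\ge\frac1{b!}\prod_{i=1}^b(\ell_i-2b+2)$.
\end{lem}
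\begin{proof}
For $1=z_0>z_1>\dots>z_b>0$ define $\theta_t$ by $1-2\theta_t=z_t/z_{t-1}$. The
function
\[
h_z=T_{\theta_1}c\,T_{\theta_2}c\cdots T_{\theta_b}c\,\one
\]
lies in $V$. By~\eqref{eq:routes}, $h_z(x)$ is the sum of
$\Pr[X_1\in R_1,\dots,X_b\in R_b\mid X_0=x]$ over all sequences of routes
$R=(R_1,\dots,R_b)$, where $X_t$ is the hidden chain.

Code the bits as $\pm1$, with $+1$ for an open link. A bit goes from $\eta'$ at
time $t'$ to $\eta$ at time $t>t'$ with probability
$(1+\eta\eta'z_t/z_{t'})/2$. The term for $R$ is therefore
\[
a_R(z)\prod_j\big(1+\eta_j\,z_{t(j)}\,x_j\big).
\]
Here $j$ runs over the bits fixed by some $R_t$, the first such time is $t(j)$,
and the value then required is $\eta_j$. The factor $a_R$ is the probability of
the same event from a uniform start. It is a Laurent polynomial, and it is
positive throughout our range of $z$.

Let $\phi_R(i)$ be the first $t$ for which $R_t$ uses $B_i$. If there is none,
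put $\phi_R(i)=\infty$ and $z_\infty=0$. Choose $\alpha_i$ links from $B_i$ for
each $i\le b$. In the multilinear expansion of $h_z$, the product of their
variables has coefficient $\sum_Ra_R(z)\prod_iz_{\phi_R(i)}^{\alpha_i}$. Hence,
for every polynomial $F(u_1,\dots,u_b)$ of degree at most $\ell_i$ in $u_i$,
there is a linear functional on $V$ whose value at $h_z$ is
\[
\Lambda_F(z)=\sum_Ra_R(z)\,F(z_{\phi_R(1)},\dots,z_{\phi_R(b)}).
\]
The functions $\Lambda_F$ thus span a space of dimension at most $d$.

Let $\Delta(u)=\prod_iu_i\prod_{i<j}(u_i-u_j)^2$. It is symmetric and has degree
$2b-1$ in each variable. Take $F=\Delta\prod_iu_i^{\alpha_i}$ with
$0\le\alpha_i\le\ell_i-2b+1$. Only those $R$ for which $\phi_R$ is a permutation
of $\{1,\dots,b\}$ survive, and
\begin{equation}\label{eq:perm}
\Lambda_F(z)/\Delta(z)=\sum_{\sigma}a_\sigma(z)\prod_iz_{\sigma(i)}^{\alpha_i},
\qquad a_\sigma=\sum_{R:\,\phi_R=\sigma}a_R .
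\end{equation}
Each $a_\sigma$ is identically zero or positive. Freshness gives
$a_{\mathrm{id}}\ne0$.

Order monomials lexicographically by their exponents, reading that of $z_b$
first, then that of $z_{b-1}$, and so on. The lowest monomial of a nonzero
$a_\sigma$ has a positive coefficient, because it dominates when
$z_t=\tau^{\kappa^t}$ with $\kappa$ large and $\tau\to0$. So lowest monomials
cannot cancel in~\eqref{eq:perm}. The lowest monomial of the sum is that of one
of its summands, and together with the corresponding $\sigma$ it determines
$\alpha$. At most $b!$ choices of $\alpha$ therefore share a lowest monomial.
Laurent polynomials with distinct lowest monomials are linearly independent,
which proves the lemma.
\end{proof}

Take a fresh sequence attaining $\Phi$. It has at most $J$ steps. Delete those
whose bundle has $1+\ell_i<4J$. The remaining sequence is fresh, of some length
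$b\le J$, and its bundles satisfy $\ell_i-2b+2\ge(1+\ell_i)/2$. Each deleted step
costs a factor less than $4J$, and the remaining steps together cost
$2^bb!\le(2J)^b$. Lemma~\ref{lem:lower}, or $d\ge1$ if $b=0$, gives
$d\ge(4J)^{-J}\Phi$.

\subsection{Ensembles and Isometries}

The next lemma completes the proof of Theorem~\ref{thm:main}. Its treatment of
ties follows the proof of the isolation lemma~\cite{MVV}.

\begin{lem}\label{lem:ens}
If $J\ge1$, then $(4J)^{-2J}K\le N\le\Niso\le2^JK$.
\end{lem}
\begin{proof}
Permuting the open and closed values within a bundle preserves every route. So
does flipping an idle bit or a link in no bundle. These isometries generate a
group with $2^JK$ orbits.

For the lower bound put
\[
P_x(s)=\sum_{x'}c(x')s^{|x\oplus x'|}=\sum_Ww_W(x),\qquad
w_W(x)=s^{\operatorname{dist}(x,W)}(1+s)^{\dim W}.
\]
By~\eqref{eq:inv}, $P_x$ is invariant. So is the multiset $\mathcal M(x)$ of
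polynomials $P_{x'}$ over those neighbors $x'$ of $x$ that have
$P_{x'}(1/2)>P_x(1/2)$. Opening any one closed link of $B_i$ adds
$(s^{-1}-1)\sum_{W\text{ uses }B_i}w_W(x)$ to $P_x$, so it contributes to
$\mathcal M(x)$. Closing a link, or flipping a bit that no route fixes, does not
contribute. Junction flips contribute at most $J$ further members.

Call $B_i$ long if $\ell_i\ge J^2$, and let $e'$ be the number of long bundles.
Fix all bits outside the long bundles, with the other bundles open. Let the
number $a_i$ of closed links in each long bundle range over
$\{1,\dots,\ell_i\}$. Call the vector $(a_i)$ \emph{good} if openings in different
long bundles give different polynomials.

Consider two long bundles, named so that some route uses $B_i$ but not $B_j$.
Their openings give the same polynomial exactly when
\[
\sum_{W\text{ uses }B_i,\text{ not }B_j}w_W(x)
=\sum_{W\text{ uses }B_j,\text{ not }B_i}w_W(x).
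\]
The left side is $s^{a_i}$ times a nonzero polynomial independent of $a_i$. The
right side is independent of $a_i$. Given the other counts, equality holds for at
most one value of $a_i$, and hence for at most a fraction $J^{-2}$ of all vectors.
There are fewer than $J^2/2$ pairs, so at least half of the vectors are good.

For a good vector, $\mathcal M(x)$ has at most $2J$ distinct members. Each $a_i$
equals one of their multiplicities minus an integer between $0$ and $J$. One
ensemble can therefore contain states with at most
$(2J(J+1))^{e'}\le(4J^2)^{e'}$ different good vectors. The other bundles have
$1+\ell_i\le J^2$, so
\[
N\ge\frac12\prod_{i\text{ long}}\frac{\ell_i}{4J^2}
\ge\frac{K}{2(8J^2)^J}\ge\frac{K}{(4J)^{2J}}.\qedhere
\]
\end{proof}

\section{Running Times}

We now prove Theorem~\ref{thm:cycles}, using a second closed family modeled on
ear decompositions~\cite{Whitney}.

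Form a multigraph $\Gamma$ from the marriage graph in three steps. Identify all
typed individuals to one root. Contract every edge except those joining the
parent in a link to that parent's mating, discarding any such contracted edge
that has become a loop. Finally, replace each line by a single edge. The first
step raises the cycle rank by $k-1$, and the others do not raise it. So $\Gamma$
has at most $J$ edges and cycle rank at most $\beta$.

A route joins two typed slots and repeats no meiosis, so its lines form a closed
trail through the root. A nonempty admissible set is therefore a connected
subgraph that contains the root and has degree at least two at each of its other
vertices. Loops count twice toward degrees.

\begin{lem}\label{lem:ears}
There is a closed family of at most $5^J$ patterns, each with at most $\beta$
blocks.
\end{lem}
\begin{proof}
Given admissible sets $S_1,S_2,\dots$, label each edge of their union $G$ by the
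first $t$ for which it lies in $S_t$. At every non-root vertex of $G$, glue
together the edge ends that have the least label there. The blocks are the
classes of edges connected by this gluing. Each edge of $\Gamma$ is either
unused, or used with each of its two ends glued or not. We index the family by
these data, which have at most $5^J$ values and determine the pattern.

Let $Q$ be a block with label $t$, having $E_Q$ edges and glued at $U_Q$
vertices. At each of these vertices, all edges of $S_t$ have label $t$ and belong
to $Q$, so $Q$ has at least two ends there. Some end of $Q$ lies elsewhere, since
otherwise $Q$ would be a component of $S_t$ missing the root. Hence
$E_Q\ge U_Q+1$. Every non-root vertex of $G$ is counted in exactly one $U_Q$.
Summing over $Q$ shows that the number of blocks is at most the cycle rank of
$G$, which is at most $\beta$.

Define $\pi*S$ by placing $S$ at the front of the sequence. At non-root vertices
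of $S$, exactly the ends in $S$ are now glued. At other vertices nothing changes.
This rule depends only on the gluing data and $S$. It makes $S$ a union of new
blocks, and every other new block lies within an old one. The family is therefore
closed.
\end{proof}

By the inequality of arithmetic and geometric means, these tables have at most
$2^J(1+L/\beta)^\beta$ entries. Theorem~\ref{thm:cycles} now follows from
Lemma~\ref{lem:alg} and the next count.

\begin{lem}
A connected pruned pedigree has $J=O(k+\lambda)$.
\end{lem}
\begin{proof}
Remove from the marriage graph all untyped founders that have a single mating.
What remains is connected and has cycle rank $\lambda$. Since the pedigree is
pruned, all its leaves are typed. Call a vertex \emph{special} if it is typed or
has degree at least three. The identity $\sum_v(\deg v-2)=2\lambda-2$ shows that
the special vertices have total degree $O(k+\lambda)$. The other vertices have
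degree two and lie on $O(k+\lambda)$ paths. Directing edges from parents to
matings to children, each of these vertices has an outgoing edge. So each path
contains at most one source. Declare these sources special as well.

A mating that is not special has one child and exactly one outsider parent. The
meiosis from its other parent $v$ is a link unless $v$, or the mating that
produced $v$, is special. Every junction meiosis can thus be charged to an edge
at a special vertex, with a bounded number of charges per edge.
\end{proof}

\section{Amplifying the Gap}

To prove Theorem~\ref{thm:gap}, we join many copies of a pedigree so that the
data cannot tell the copies apart. This moves both $N$ and $d$ into the exponent.

A \emph{piece} is a pedigree with two typed individuals $A$ and $Z$ such that:
\begin{itemize}
\item $Z$ is a founder with a single child $C$;
\item $A$ is childless, one parent of $A$ is an outsider, and the other is a
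descendant of $C$ of the opposite sex to $C$;
\item the indicator $h(x)$ that $A$ carries an allele of $Z$ has mean $\mu<1/4$.
\end{itemize}
In a piece $c=h$, and every $E_o$ is a linear combination of $\one$ and $h$.
The function $h$ does not depend on the meiosis out of $Z$ or on the idle meiosis
into $A$. Write $\xi$ for the other $n-2$ bits.

\begin{lem}\label{lem:amp}
From a piece with parameters $n,N,d$ and an integer $r\ge2$, one can build a
piece with parameters
\[
n'=rn+2,\qquad N'\ge\binom{N+r-1}{r},\qquad d'\le(r+1)^{4d}.
\]
\end{lem}
\begin{proof}
Take $r$ copies of the piece. In copy $i$, replace the outsider parent of $A_i$
by $C_i$. For $i<r$, identify $Z_i$ with $A_{i+1}$. Add a child $A$ of $A_1$ and
a new outsider. Only $A$ and $Z_r$ are typed. The sexes of the $A_i$ were free,
so we may give $A_{i+1}$ the sex of $Z_i$, and $A_1$ the sex opposite to $C_r$.

Let $q_i=1$ if the meiosis out of $A_i$ copies the slot filled by $C_i$. Let
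$y_i=1$ if the meiosis from $C_i$ to $A_i$ copies the slot filled by $Z_i$. The
new sharing indicator is
\[
H=\prod_{i=1}^r\big(q_iy_i+(1-q_i)h(\xi_i)\big).
\]
Its mean is $(1/4+\mu/2)^r<1/4$, so the new pedigree is a piece.

\emph{The bound on $d'$.} Let $V_1$ be the tensor product of the space $V$ of the
original piece with all functions of $(q,y)$. It has dimension $4d$. It is closed
under transitions and under multiplication by $qy+(1-q)h$. The symmetric tensors
in $V_1^{\otimes r}$ therefore contain $\one$ and are closed under transitions
and multiplication by $H$. By Lemma~\ref{lem:rank},
$d'\le\binom{4d+r-1}{r}\le(r+1)^{4d}$.

\emph{The bound on $N'$.} We first show that the face
$\mathcal F=\{q_i=y_i=1\text{ for all }i\}$ is a union of ensembles. The mean
distance from $x$ to a uniform point of $\{H=1\}$ is invariant
by~\eqref{eq:inv}. Changing bit $j$ from $0$ to $1$ lowers it by
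$2\Pr[x_j=1\mid H=1]-1$. Put
$\gamma=\Pr[q_i=1\mid H=1]=1/(1+2\mu)>2/3$. The decrease is $\gamma$ for $y_i$
and $2\gamma-1$ for $q_i$, and both exceed $1/3$. For every other bit it is at
most $1-\gamma<1/3$ in absolute value. Thus $x\notin\mathcal F$ exactly when some
neighbor has a mean distance smaller by more than $1/3$. This condition is
invariant.

Call a labeling $\iota$ of the values of $\xi$ \emph{visible} if the multiset
$\{\iota(\xi_1),\dots,\iota(\xi_r)\}$ is constant on each ensemble in
$\mathcal F$. A state in $\mathcal F$ has $r+\#\{i:h(\xi_i)=0\}$ neighbors with
$H=0$, so $h$ is visible.

Suppose that $\iota$ is visible. Introduce a variable $u_a$ for each label $a$,
and define
\[
\iota'(\xi)=\sum_{\xi'}s^{|\xi\oplus\xi'|}\,u_{\iota(\xi')} .
\]
By~\eqref{eq:inv}, the polynomial
\[
\sum_{x'\in\mathcal F}s^{|x\oplus x'|}\prod_iu_{\iota(\xi_i')}
=(1+s)^2\prod_i\iota'(\xi_i)\qquad(x\in\mathcal F)
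\]
is constant on ensembles. The factor $(1+s)^2$ comes from the two bits absent
from $H$. Each $\iota'(\xi_i)$ is a linear form in the $u_a$ over $\mathbb R(s)$,
and its coefficients sum to $(1+s)^{n-2}$. By unique factorization, the product
determines the multiset of these forms. So $\iota'$ is visible. Setting $s=0$
shows that it refines $\iota$.

Start from $h$ and repeat until the partition stops changing. The final labeling
is visible. Its partition, extended over the two omitted bits, has the emission
and Markov properties for the original piece. It therefore has at least $N$
labels. Every multiset of $r$ labels occurs in $\mathcal F$, which proves the
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $C$ be the child of $Z$. Let two half-sibling children of $C$ have a child
together, who is a parent of $A$. All other parents are outsiders. Stretch by
$\ell\ge3$ the meioses out of the two half-siblings and out of their child,
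choosing sexes so that the result is a piece. Here $J=4$. There are three
bundles, each of size $\Theta(\ell)$, and the routes use only two different sets
of links. Theorem~\ref{thm:main} gives $N=\Theta(\ell^3)$ and $d=O(\ell^2)$. Fix
$\ell$ so that the resulting values satisfy $N_0\ge3$ and
$4d_0/(N_0-1)<\varepsilon$.

Apply Lemma~\ref{lem:amp} with $r=j$. For large $j$ this gives a piece with
$N_1\ge j^{N_0-2}$ and $d_1\le(j+1)^{4d_0}$. Apply the lemma to that piece with
$r=j^{N_0-2}$. The result has $n=\Theta(j^{N_0-1})$ meioses, and
\[
\log_2N\ge\log_2\binom{2r-1}{r}\ge r-1=\Omega\big(n^{1-1/(N_0-1)}\big),
\]
\[
\log_2d\le4d_1\log_2(r+1)=O\big(n^{4d_0/(N_0-1)}\log n\big).
\]
Both claims follow for all large $j$.
\end{proof}

\section{Discussion}

For a fixed pedigree shape with long lines, counting closed links in each bundle
is within a constant factor of the best possible merging of states. Any larger
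gain requires a representation that is not such a partition. A sum of tables
obtains the whole gain available to linear models, again up to a constant factor.

The results have limits. Theorem~\ref{thm:main} is informative when the lines are
long compared with $J$, and we have not optimized its constants. The pedigrees of
Theorem~\ref{thm:gap} are artificial and include matings across many generations.
We assume a single genetic map for both sexes, no interference and linkage
equilibrium. Running times count exact arithmetic operations. We have not
implemented the algorithm, and cancellation between tables would need attention
in floating point.

Two questions remain open. The first is whether $N=\Niso$ for every pedigree; we
have shown only that their ratio is at most $J^{O(J)}$. The second is the cost of
positivity. The smallest exact model that is itself an HMM has between $d$ and
$N$ states, and we do not know its order of growth even for the binary trees of
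Section~\ref{sec:examples}.

\end{document}
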